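\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{Testing Composite Hypotheses with $S$-Divergences in Singular and Infinite-Dimensional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the limit law of the $S$-divergence test of Ghosh and Basu (2016), under the null and under contaminated contiguous alternatives, without assuming identifiability, finite dimension or smooth restrictions. For discrete data we give a necessary and sufficient condition for the statistic to be bounded in probability in every model, and we find the exact order of the number of arbitrary outliers that it tolerates in every model. The limit theorem also covers the test for the order of a multivariate normal mixture with unrestricted locations, against finite or arbitrary mixtures, where the likelihood ratio statistic can diverge.
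\end{abstract}

\end{frontmatter}

\section{Introduction}

Many composite hypotheses of practical interest lie outside regular parametric theory. The null set may have corners, the parameter may be unidentified under the null, or the alternative may be infinite-dimensional. The likelihood ratio test (LRT) then has difficulties beyond its lack of robustness. For testing $N(0,1)$ against $(1-\pi)N(0,1)+\pi N(\tau,1)$ with $\tau$ unrestricted, its statistic diverges under the null (Hartigan, 1985), and its asymptotic local power equals its level (Aza\"is et al., 2006). Limit laws for the LRT are available under Donsker conditions on normalized scores (Gassiat, 2002; Liu and Shao, 2003; Aza\"is et al., 2009). For nonparametric normal mixtures with finitely many true components, Zhang and Volgushev (2025) verified such conditions when the locations are confined to a bounded set.

Ghosh and Basu (2016) proposed a robust test based on the $S$-divergence between the unrestricted and the restricted minimum density power divergence (DPD) fits. It contains the DPD test of Basu et al.\ (2018). Their Theorems 3.1 and 4.1 give its limit law under the null and under contaminated contiguous alternatives, for a regular finite-dimensional family and equality restrictions of full rank. The extension to non-homogeneous data (Ghosh and Basu, 2018) is also for regular families. In irregular models, the closest work known to us concerns quadratic distances. Charnigo and Sun (2004) tested homogeneity through the $L_2$ distance between fitted mixtures, and Balabdaoui et al.\ (2025) obtained root-$n$ rates for weighted least squares in mixtures of power series distributions.

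In this paper we extend both theorems of Ghosh and Basu (2016) to general classes of densities, for DPD tuning parameter $\beta>0$ (Theorems \ref{T:null} and \ref{T:cont}). The extension needs a size condition on the model and the existence of tangent cones. We show that the size condition holds in situations where the LRT has no limit.
\begin{itemize}
\item For discrete data it holds in \emph{every} model once the true mass function satisfies $\sum f_0^\beta<\infty$. This condition and our range of tuning parameters are both necessary (Theorem \ref{T:iff}). The number of arbitrary outliers tolerated in every model is of exact order $n^{\beta/(1+\beta)}$ (Theorem \ref{T:adv}).
\item It holds for the class of \emph{all} normal location mixtures on $\R^d$ when the true mixture is finite. We also find the tangent cones. This gives a test of the order with a proper limit law, a consistent bootstrap and non-trivial local power (Corollary \ref{C:mix}).
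\end{itemize}
The use of tangent cones follows Chernoff (1954), Geyer (1994) and Drton (2009); other borrowed ideas are credited where they are used. The proofs are collected in the Appendix.

\section{The Restricted and Unrestricted Estimators over General Classes}

For $\gamma\in[0,1]$ and $\lambda\in\R$, put $A=1+\lambda(1-\gamma)$ and $B=\gamma-\lambda(1-\gamma)$. The $S$-divergence between densities on a $\sigma$-finite measure space $(\X,\mu)$ is
\[
S_{(\gamma,\lambda)}(g,f)=\int\Big\{\frac1A f^{1+\gamma}-\frac{1+\gamma}{AB}f^Bg^A+\frac1B g^{1+\gamma}\Big\}d\mu ,
\]
where the integrand is defined by continuity if $AB=0$. The choice $\lambda=0$ gives the DPD of Basu et al.\ (1998).

\subsection{Definitions and Asymptotic Distribution}

Fix $0<\beta\le1$. Let $\F_0\subset\F$ be classes of densities in $L_{1+\beta}(\mu)$, and let $f_0\in\F_0$ be positive on $\X$. Write $P_0$ for the law with density $f_0$, $\Pn$ for the empirical law of $X_1,\dots,X_n$, and $Ps=\int s\,dP$. The unrestricted and restricted estimators $\widehat f$ and $\widetilde f$ are any measurable estimators that minimize
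\begin{equation}\label{E:obj}
\frac1{1+\beta}\int f^{1+\beta}d\mu-\frac1\beta\,\Pn f^\beta
\end{equation}
over $\F$ and $\F_0$, respectively, to within $\eta_n/n$. Here $\eta_n\to0$ is a fixed sequence. Put $b=(1+\beta)/2$ and
\[
D(f)=\frac{S_{(\beta,0)}(f_0,f)}{1+\beta},\qquad
\psi_f=\frac{f^\beta-f_0^\beta}{\beta},\qquad
h_n(f)=\frac{\sqrt n}{b}\Big\{\Big(\frac f{f_0}\Big)^b-1\Big\}.
\]
Let $\|h\|_a^2=\int h^2f_0^{1+a}d\mu$, and let $\cH$ be the Hilbert space with norm $\|\cdot\|_\beta$. The function $h_n(f)\in\cH$ takes the place of the local parameter $\sqrt n(\theta-\theta_0)$. The letters $c,C$ denote positive constants that may change from line to line.

\medskip\noindent\textbf{Condition (K).} There are a separable Hilbert space $\K$ of measurable functions on $\X$ and finite functions $F,R\ge0$ with $P_0(F^2+R)<\infty$ such that:
\begin{enumerate}
\item[(K1)] $|s(x)|\le F(x)\|s\|_\K$ for $s\in\K$ and $x\in\X$, and a member of $\K$ that is constant almost everywhere is constant;
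\item[(K2)] for each $f\in\F$ we can write $\psi_f=s_f+D(f)r_f$, where $\|s_f\|_\K^2\le CD(f)$, $|r_f|\le R$, and $\{r_f\}$ is a $P_0$-Glivenko--Cantelli class.
\end{enumerate}

\noindent\textbf{Tangent cones.} A class $\mathcal G\ni f_0$ has tangent cone $\cC\subset\cH$ if:
\begin{enumerate}
\item[(T1)] every $h\in\cC$ is the limit in $\cH$ of $h_n(f_n)$ for some $f_n\in\mathcal G$;
\item[(T2)] whenever $f_n\in\mathcal G$ and, along a subsequence, $nD(f_n)$ is bounded and $h_n(f_n)\to h$ pointwise, we have $h\in\cC$.
\end{enumerate}
The cone need not be convex or finite-dimensional. Under (K), each $h$ in the tangent cone of a subclass of $\F$ has a unique version with $f_0^\beta h\in\K$ (Lemma \ref{L:loc}), and we always use this version. Let $Z$ be the centered Gaussian element of $\K$ with $\mathrm{Var}\langle Z,s\rangle_\K=\mathrm{Var}_{P_0}(s)$, and define
\[
W(h)=\langle Z,f_0^\beta h\rangle_\K,\qquad
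\Pi_\cC W=\arg\min_{h\in\cC}\Big\{\tfrac12\|h\|_\beta^2-W(h)\Big\}.
\]

\begin{theorem}\label{T:est}
Assume (K), and let the sample come from $f_0$.
\begin{enumerate}
\item[(i)] $nD(\widehat f)$ and $nD(\widetilde f)$ are bounded in probability.
\item[(ii)] If $\F$ and $\F_0$ have tangent cones $\cC$ and $\cC_0$, then $\Pi_\cC W$ and $\Pi_{\cC_0}W$ exist and are unique almost surely, and
\[
\big(h_n(\widehat f),h_n(\widetilde f)\big)\dto\big(\Pi_\cC W,\Pi_{\cC_0}W\big)\quad\text{in }\cH\times\cH .
\]
\end{enumerate}
\end{theorem}

Regular parametric families satisfy (K); see Section \ref{S:cont}. We next verify it for two much larger classes.

\subsection{Discrete Models}

\begin{theorem}\label{T:disc}
Let $\X$ be countable and let $\mu$ be the counting measure. If $\sum_xf_0(x)^\beta<\infty$, then the class of all mass functions on $\X$ satisfies (K), with $F=f_0^{(\beta-1)/2}$ and $R=0$.
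\end{theorem}

The series converges for every $\beta>0$ when $f_0$ has geometric or lighter tails. At $\beta=1$ it always converges.

\subsection{Normal Mixture Models}

Let $\phi$ be the standard normal density on $\R^d$ and $\phi_\theta=\phi(\cdot-\theta)$. Let $\M_q$ be the class of mixtures of at most $q$ densities $\phi_\theta$, and let $\M_\infty$ be the class of all mixtures $\int\phi_\theta\,d\Gamma(\theta)$. No restriction is placed on the weights or the locations. Suppose that $f_0=\sum_{j=1}^k\pi_j\phi_{\theta_j}$, with positive weights and distinct locations. For $k\le q\le\infty$, let $\cC_q$ be the closure in $\cH$ of the set of functions
\begin{equation}\label{E:cone}
\frac1{f_0}\Big\{\sum_{j=1}^k\big(a_j\phi_{\theta_j}+t_j^T\nabla_\theta\phi_{\theta_j}\big)+\sum_{i=1}^mc_i\phi_{\tau_i}\Big\}.
\end{equation}
Here $m\le q-k$ is finite, $a_j\in\R$, $t_j,\tau_i\in\R^d$ and $c_i\ge0$. The sum $\sum a_j+\sum c_i$ is required to be zero if $q<\infty$, and non-positive if $q=\infty$.

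\begin{theorem}\label{T:mix}
Let $0<\beta<1$. Then $\M_\infty$ satisfies (K), with $R=0$ and $F(x)=C\phi(x)^{(\beta-1)/2}e^{C|x|}$. For $k\le q\le\infty$, the class $\M_q$ has tangent cone $\cC_q$.
\end{theorem}

\section{The $S$-Divergence Test (SDT) for General Composite Hypotheses}

The SDT of $H_0:f\in\F_0$ against $H_1:f\in\F\setminus\F_0$ rejects for large values of
\[
T_n=2nS_{(\gamma,\lambda)}(\widehat f,\widetilde f).
\]
We use tuning parameters in the range
\begin{equation}\label{E:range}
\gamma\ge\beta,\qquad A>0,\qquad B>0,
\end{equation}
which contains the usual DPD test, $\gamma=\beta$ and $\lambda=0$.

\begin{theorem}\label{T:null}
Assume (K) and (\ref{E:range}). If $\gamma>\beta$, assume also that the densities in $\F$ are uniformly bounded. Then $T_n$ is bounded in probability under $f_0$. If $\F$ and $\F_0$ have tangent cones $\cC$ and $\cC_0$, then
\begin{equation}\label{E:lim}
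T_n\dto(1+\gamma)\big\|\Pi_\cC W-\Pi_{\cC_0}W\big\|_\gamma^2 .
\end{equation}
\end{theorem}

Uniform boundedness is automatic for mass functions and for normal location mixtures. For discrete data, the first assertion of the theorem cannot be improved.

\begin{theorem}\label{T:iff}
Let $f_0$ be a positive mass function on a countably infinite set. For $\beta\in(0,1]$, $\gamma\in[0,1]$ and $\lambda\in\R$, the following are equivalent:
\begin{enumerate}
\item[(i)] $T_n$ is bounded in probability under $f_0$ for every pair of classes with $f_0\in\F_0\subset\F$;
\item[(ii)] $\sum_xf_0(x)^\beta<\infty$, $\gamma\ge\beta$, $A>0$ and $B>0$.
\end{enumerate}
\end{theorem}

Thus $\lambda$, which does not appear in the limit (\ref{E:lim}), can decide whether there is a limit at all. Taking the largest possible alternative gives a goodness-of-fit test that needs no pooling of cells.

\begin{corollary}\label{C:gof}
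Under condition (ii) of Theorem \ref{T:iff}, let $\F$ contain all mass functions, and let the tangent cone of $\F_0$ be a closed linear space. Then $T_n\dto\sum_{i\ge1}\zeta_iN_i^2$, where the $N_i$ are independent standard normal variables. The $\zeta_i$ are summable. They are the eigenvalues, in the norm $\|\cdot\|_\gamma$, of the covariance operator of $\sqrt{1+\gamma}\,(I-\Pi_0)f_0^{-\beta}Z$, where $\Pi_0$ is the orthogonal projection of $\cH$ onto that space.
\end{corollary}

\section{Robustness of the SDT for General Composite Hypotheses}

\subsection{Level and Power under Contiguous Contamination}\label{S:cont}

Let $g_n$ be densities with $\sqrt n(\sqrt{g_n}-\sqrt{f_0})\to\frac12\Delta\sqrt{f_0}$ in $L_2(\mu)$. They need not belong to $\F$. Let $\epsilon\ge0$, and let $Q$ be a law with $Q(F+R)<\infty$; every point mass qualifies. Suppose that the sample comes from
\begin{equation}\label{E:samp}
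\Big(1-\frac\epsilon{\sqrt n}\Big)g_n\,d\mu+\frac\epsilon{\sqrt n}\,dQ .
\end{equation}

\begin{theorem}\label{T:cont}
Theorems \ref{T:est} and \ref{T:null} hold under (\ref{E:samp}), with $W$ replaced by
\[
W^*(h)=W(h)+P_0(\Delta f_0^\beta h)+\epsilon\,(Q-P_0)(f_0^\beta h).
\]
\end{theorem}

The choice $\Delta=0$ gives the asymptotic level under contamination, and $\epsilon=0$ gives the contiguous power.

To recover the regular case, let $\F=\{f_\theta\}$ with $\theta$ in a small closed ball about $\theta_0\in\R^p$. Let $u$ be the score at $\theta_0$, and assume the following consequences of the conditions of Ghosh and Basu (2016):
\begin{itemize}
\item $f_\theta^\beta$ is $C^2$ in $\theta$, and its Hessian has a finite $P_0$-integrable envelope;
\item $V=\mathrm{Var}_{P_0}(f_0^\beta u)$ is finite and $J=P_0(f_0^\beta uu^T)$ is positive definite;
\item $D(f_{\theta_0+t})=\frac12t^TJt+o(|t|^2)$ and $P_0u=0$.
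\end{itemize}
Take $\K=\{f_0^\beta t^Tu:t\in\R^p\}$. If $f_0^\beta t^Tu$ is constant almost everywhere, then $P_0u=0$ forces the constant to vanish, and so $t=0$. This gives (K1). Taylor's formula and the uniform law of large numbers for the Hessian give (K2).

By Lemma \ref{L:loc}, $\sqrt nt_n\to t$ implies $h_n(f_{\theta_0+t_n})\to t^Tu$ in $\cH$. Hence every null set that is Chernoff regular at $\theta_0$ has a tangent cone in our sense. This includes all semi-algebraic sets (Drton, 2009). Theorem \ref{T:est} now describes $\sqrt n(\widehat\theta-\theta_0,\widetilde\theta-\theta_0)$. In this case (\ref{E:lim}) therefore holds for every $(\gamma,\lambda)$ at which $S_{(\gamma,\lambda)}(f_\theta,f_{\theta'})$ has the usual quadratic expansion.

For equality restrictions with a full-rank Jacobian $H$, put
\[
P=J^{-1}-J^{-1}H(H^TJ^{-1}H)^{-1}H^TJ^{-1}.
\]
Take $g_n=f_{\theta_0+\delta/\sqrt n}$, and let $Q$ be the point mass at $y$. The limit is then $Y^TA_\gamma Y$, where $A_\gamma=(1+\gamma)P_0(f_0^\gamma uu^T)$ and $Y$ is normal with covariance $(J^{-1}-P)V(J^{-1}-P)$ and mean
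\[
(I-PJ)\delta+\epsilon(J^{-1}-P)\{f_0^\beta(y)u(y)-P_0(f_0^\beta u)\}.
\]
This is Theorem 4.1 of Ghosh and Basu (2016), with one correction. The arXiv version has $\delta$ in place of $(I-PJ)\delta$; the factor is needed because a shift along the null set cannot change the limit.

\subsection{Arbitrarily Placed Outliers}

Theorem \ref{T:cont} allows about $\epsilon\sqrt n$ outliers from a fixed law. If their positions may depend on $n$ and on the data, the number tolerated in every discrete model is of order $n^{\beta/(1+\beta)}$. This reaches $\sqrt n$ only at $\beta=1$.

\begin{theorem}\label{T:adv}
Assume condition (ii) of Theorem \ref{T:iff}. Let at most $m_n$ observations of a sample from $f_0$ be replaced arbitrarily after the sample has been seen, and put $\rho_n=m_n^{1+\beta}/n^\beta$.
\begin{enumerate}
\item[(i)] For every $n$ and every pair $f_0\in\F_0\subset\F$,
\[
E\,T_n\le C\Big(\sum_xf_0(x)^\beta+\rho_n+\eta_n\Big),
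\]
where $C$ depends only on $(\beta,\gamma,\lambda)$.
\item[(ii)] If $\rho_n\to0$, the conclusions of Theorem \ref{T:null} are unchanged. So are those of Theorem \ref{T:cont} when the original sample comes from (\ref{E:samp}).
\item[(iii)] There is a fixed pair of classes for which, whenever $\rho_n\to\infty$ and $m_n=o(n)$, some replacement gives $P(T_n\ge c\rho_n)\to1$.
\end{enumerate}
\end{theorem}

\section{Example: Testing the Order of a Normal Mixture}

Take $\F_0=\M_{q_0}$ and $\F=\M_q$ with $q_0<q\le\infty$, and let $f_0$ have $k\le q_0$ components.

\begin{corollary}\label{C:mix}
Assume $0<\beta<1$ and (\ref{E:range}).
\begin{enumerate}
\item[(i)] Under (\ref{E:samp}), and in particular under $f_0$,
\[
T_n\dto(1+\gamma)\|\Pi_{\cC_q}W^*-\Pi_{\cC_{q_0}}W^*\|_\gamma^2<\infty .
\]
\item[(ii)] If $k=q_0$, the parametric bootstrap is consistent. That is, under $f_0$ the law of the SDT statistic for samples from $\widetilde f$ converges weakly, in probability, to the null limit.
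\item[(iii)] Let $k=q_0$, and let $\Delta\notin\cC_k$ have the form (\ref{E:cone}) with $\sum a_j+\sum c_i=0$. For fixed $\epsilon$ and $Q$, the limit in (i) for the direction $t\Delta$ tends to infinity in probability as $t\to\infty$.
\end{enumerate}
\end{corollary}

By (iii), the asymptotic local power at any fixed critical value tends to one as $t$ grows.

For an explicit case, take $d=1$, $q_0=1$, $q=2$, $\gamma=\beta$ and $f_0=\phi$. The part of $\phi_\tau/\phi-1$ orthogonal to $\cC_1$ is
\[
e_\tau(x)=e^{\tau x-\tau^2/2}-1-\tau x\,e^{-\beta\tau^2/(2+2\beta)},
\]
and minimizing along each ray gives
\[
T_n\dto(1+\beta)\sup_{\tau\ne0}\frac{\max\{W(e_\tau),0\}^2}{\|e_\tau\|_\beta^2}.
\]
The variance of $W(e_\tau)/\|e_\tau\|_\beta$ is at most $\|e_\tau\|_{2\beta}^2/\|e_\tau\|_\beta^2$, which tends to zero as $|\tau|\to\infty$. At $\beta=0$ this variance equals one for all $\tau$, and distant values of $\tau$ give nearly independent variables. That is the source of Hartigan's divergence. The weight $f^\beta$, which was introduced for robustness, therefore also makes the supremum finite.

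\section*{Appendix: Proofs}

\subsection*{A.1. Preliminaries}

The integrand of $S_{(\gamma,\lambda)}(g,f)$ is $\sigma(g,f)=f^{1+\gamma}\varphi(g/f)$, where
\begin{equation}\label{E:phi}
\varphi(t)=(1+\gamma)\int_1^ts^{A-1}\frac{s^B-1}B\,ds ,
\end{equation}
and the fraction is read as $\log s$ when $B=0$. Thus $\varphi$ decreases on $(0,1)$, increases on $(1,\infty)$, and satisfies $\varphi(t)\sim\frac{1+\gamma}2(t-1)^2$ as $t\to1$. If $A,B>0$, then $\sigma$ is continuous on $[0,\infty)^2$ and positive off the diagonal. Homogeneity and compactness of the segment $g+f=1$ then give
\begin{equation}\label{E:equiv}
\sigma(g,f)\asymp(g-f)^2(g+f)^{\gamma-1}\asymp\big(g^{(1+\gamma)/2}-f^{(1+\gamma)/2}\big)^2,
\end{equation}
with constants depending only on $(\gamma,\lambda)$. In particular
\begin{equation}\label{E:D}
nD(f)=\frac12\int\omega(f/f_0)\,h_n(f)^2f_0^{1+\beta}d\mu,\qquad D(f)\asymp\int(f^b-f_0^b)^2d\mu ,
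\end{equation}
where $\omega$ is continuous, bounded away from $0$ and $\infty$, and $\omega(1)=1$. From (\ref{E:equiv}) we also have, for $y\ge0$ and $y_0>0$,
\begin{equation}\label{E:min}
(y^b-y_0^b)^2\ge c\min\{(y-y_0)^2y_0^{\beta-1},\,|y-y_0|^{1+\beta}\}.
\end{equation}
Subtracting from (\ref{E:obj}) its value at $f_0$ and multiplying by $n$ gives the criterion
\[
L_n(f)=nD(f)-n(\Pn-P_0)\psi_f .
\]

\begin{lemma}\label{L:loc}
Assume (K), and let $f_n\in\F$.
\begin{enumerate}
\item[(i)] If $nD(f_n)$ is bounded, there are a subsequence and $h\in\cH$ such that $\sqrt ns_{f_n}\to f_0^\beta h$ weakly in $\K$, $h_n(f_n)\to h$ pointwise, and $\liminf nD(f_n)\ge\frac12\|h\|_\beta^2$. If moreover $nD(f_n)\to\frac12\|h\|_\beta^2$, then $h_n(f_n)\to h$ in $\cH$ along this subsequence.
\item[(ii)] If $h_n(f_n)\to h$ in $\cH$, then $nD(f_n)\to\frac12\|h\|_\beta^2$, and $h$ has a unique version with $f_0^\beta h\in\K$. Moreover $\sqrt ns_{f_n}\to f_0^\beta h$ weakly, and $\|f_0^\beta h\|_\K\le C\|h\|_\beta$.
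\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (K2), a subsequence of $\sqrt ns_{f_n}$ has a weak limit, which we write as $f_0^\beta h$. By (K1) the convergence is also pointwise. Since $\sqrt nD(f_n)R\to0$, we get $\sqrt n\psi_{f_n}\to f_0^\beta h$ pointwise. Hence $f_n/f_0\to1$ and $h_n(f_n)\to h$. Fatou's lemma in (\ref{E:D}) gives the inequality. If the integrals converge to the integral of the limit, the integrands converge in $L_1$ by Scheff\'e's lemma. As $\omega$ is bounded below, the generalized dominated convergence theorem gives convergence in $\cH$.

(ii) By (\ref{E:D}), $nD(f_n)$ is bounded. Apply (i) to an arbitrary subsequence. The pointwise limit is a version of $h$, and by (K1) it does not depend on the subsequence. Generalized dominated convergence in (\ref{E:D}) gives the limit of $nD(f_n)$. The last bound follows from (K2) and weak lower semicontinuity of the norm.
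\end{proof}

\subsection*{A.2. Proofs of Theorems \ref{T:est}, \ref{T:null} and \ref{T:cont}}

We work under (\ref{E:samp}), which includes sampling from $f_0$.

\emph{Step 1: the empirical process.} Let $k_x\in\K$ represent evaluation at $x$, so that $\|k_x\|_\K\le F(x)$. Put $Z_n=\sqrt n(\Pn-P_0)k$, and let $e_n$ be a measurable cover of $\sup_f|(\Pn-P_0)r_f|$. Under $f_0$, the central limit theorem in separable Hilbert spaces gives $Z_n\dto Z$, and $e_n\to0$ in probability.

Samples from $g_n$ are contiguous to samples from $f_0$, with log-likelihood ratio $\sqrt n\,\Pn\Delta-\frac12P_0\Delta^2+o_P(1)$, and $P_0\Delta=0$. So under $g_n$ the sequence $Z_n$ remains tight and $e_n\to0$. By Le Cam's third lemma, $Z_n\dto Z+P_0(\Delta k)$.

A sample from (\ref{E:samp}) is obtained from a sample $Y_i\sim g_n$ by replacing each $Y_i$, independently with probability $\epsilon/\sqrt n$, by $Y_i'\sim Q$. This adds $n^{-1/2}\sum(k_{Y_i'}-k_{Y_i})$ to $Z_n$, and at most $n^{-1}\sum\{R(Y_i')+R(Y_i)\}$ to $e_n$, where the sums run over the replaced indices. These terms tend in probability to $\epsilon(Q-P_0)k$ and $0$. This follows from the law of large numbers if $g_n=f_0$, and then from contiguity in general. Hence
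\[
(Z_n,e_n)\dto(Z^*,0),\qquad Z^*=Z+P_0(\Delta k)+\epsilon(Q-P_0)k,
\]
and $W^*(h)=\langle Z^*,f_0^\beta h\rangle_\K$.

\emph{Step 2: the rate.} By (K2),
\begin{equation}\label{E:Ln}
\big|L_n(f)-nD(f)+\langle Z_n,\sqrt ns_f\rangle_\K\big|\le e_n\,nD(f).
\end{equation}
Both estimators satisfy $L_n\le L_n(f_0)+\eta_n=\eta_n$. Therefore, when $e_n\le1/2$,
\begin{equation}\label{E:rate}
nD(\widehat f)+nD(\widetilde f)\le C(\|Z_n\|_\K^2+\eta_n).
\end{equation}

\emph{Step 3: the limit points.} We use the almost sure representation theorem in the form with measure-preserving maps into the sample spaces (van der Vaart and Wellner, 1996, Theorem 1.10.4 and Addendum 1.10.5). It lets us realize all the samples on one space so that $(Z_n,e_n)\to(Z^*,0)$ almost surely. Fix such an outcome, and put $L(h)=\frac12\|h\|_\beta^2-W^*(h)$.

By (T1), Lemma \ref{L:loc}(ii) and (\ref{E:Ln}), each value $L(h')$ with $h'\in\cC$ is a limit of values $L_n(f_n)$ with $f_n\in\F$. So $\limsup L_n(\widehat f)\le\inf_\cC L$. By (\ref{E:rate}), Lemma \ref{L:loc}(i) and (T2), every subsequence has a further subsequence along which $h_n(\widehat f)\to h\in\cC$ pointwise,
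\[
\langle Z_n,\sqrt ns_{\widehat f}\rangle_\K\to W^*(h),\qquad\text{and}\qquad\liminf L_n(\widehat f)\ge L(h).
\]
Thus $h$ minimizes $L$ over $\cC$, and $L_n(\widehat f)\to L(h)$. It follows that $nD(\widehat f)\to\frac12\|h\|_\beta^2$, so that $h_n(\widehat f)\to h$ in $\cH$ as well. The same argument applies to $\widetilde f$ and $\cC_0$.

\emph{Step 4: uniqueness.} We adapt the convexity argument for maxima of Gaussian processes (Kim and Pollard, 1990). An extra step is needed because $Z$ may be degenerate. The function
\[
\Lambda(z)=\sup_{h\in\cC}\big\{\langle z,f_0^\beta h\rangle_\K-\tfrac12\|h\|_\beta^2\big\}
\]
is convex and lower semicontinuous on $\K$, and it is finite by Lemma \ref{L:loc}(ii). If $h$ minimizes $L$, then $f_0^\beta h$ is a subgradient of $\Lambda$ at $Z^*$.

Let $v_j$ be orthonormal eigenvectors spanning the closed range of the covariance operator of $Z$. The coordinate of $Z^*$ along $v_j$ has a density and is independent of the rest of $Z^*$. A convex function on a line is differentiable almost everywhere. So, almost surely, $\Lambda$ has a two-sided derivative at $Z^*$ in every direction $v_j$. For two minimizers $h,h'$, the function $f_0^\beta(h-h')$ is then orthogonal to every $v_j$. It has zero variance under $P_0$, and by (K1) it equals a constant $\kappa$.

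Suppose that $\kappa\ne0$. Then $1\in\K$ and $\langle Z^*,1\rangle_\K=0$ almost surely, so $W^*(h)=W^*(h')$. Also $f_0^{-\beta}\in\cH$, so $P_0h=\langle h,f_0^{-\beta}\rangle_\beta$ is continuous on $\cH$. By concavity $h_n(f)\le\sqrt n(f/f_0-1)$, and hence
\begin{equation}\label{E:mass}
P_0h_n(f)\le0 .
\end{equation}
By (T1), $P_0h\le0$ and $P_0h'\le0$. These two numbers differ by $\kappa\|f_0^{-\beta}\|_\beta^2\ne0$, so their sum is negative. Thus
\[
\|h\|_\beta^2-\|h'\|_\beta^2=\kappa(P_0h+P_0h')\ne0,
\]
which contradicts $L(h)=L(h')$. So the minimizer is unique. By Step 3, the full sequences $h_n(\widehat f)$ and $h_n(\widetilde f)$ converge, pointwise and in $\cH$, to $\widehat h=\Pi_\cC W^*$ and $\widetilde h=\Pi_{\cC_0}W^*$.

\emph{Step 5: the statistic.} By (\ref{E:equiv}), and by the bound on the densities if $\gamma>\beta$,
\begin{equation}\label{E:dom}
2n\sigma(\widehat f,\widetilde f)\le Cn(\widehat f^{\,b}-\widetilde f^{\,b})^2=Cb^2\{h_n(\widehat f)-h_n(\widetilde f)\}^2f_0^{1+\beta}.
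\end{equation}
Hence $T_n\le C\{nD(\widehat f)+nD(\widetilde f)\}$, which is bounded in probability by (\ref{E:rate}). If the tangent cones exist, the right side of (\ref{E:dom}) converges pointwise and in $L_1(\mu)$. The left side converges pointwise to $(1+\gamma)(\widehat h-\widetilde h)^2f_0^{1+\gamma}$. Generalized dominated convergence gives (\ref{E:lim}) with $W^*$. \qed

\subsection*{A.3. Proof of Theorem \ref{T:disc}}

Take $\|s\|_\K^2=\sum s^2f_0^{1-\beta}$. Then (K1) holds with the stated $F$, and $P_0F^2=\sum f_0^\beta$. Since $\beta\le b$, we have $|t^\beta-1|\le|t^b-1|$ for $t\ge0$. Therefore $\|\psi_f\|_\K^2\le\beta^{-2}\sum(f^b-f_0^b)^2\le CD(f)$, where $C$ depends only on $\beta$. \qed

\subsection*{A.4. Proof of Theorem \ref{T:mix}}

Let $U_x$ be the unit ball with center $x$. The next lemma uses a non-negative polynomial that vanishes at the true locations, as in the moment comparisons of Wu and Yang (2020) and Zhang and Volgushev (2025). Multiplying this polynomial by the Laplace transform of a test function gives a bound that is local in $x$ and needs no restriction on the support.

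\begin{lemma}\label{L:lap}
Let $w\in C^2(\R^d)$ grow at most polynomially. There is a constant $C_w$ such that
\[
\Big|\int w\,d\nu\Big|\le C_w\int_{U_0}\Big|\int e^{\theta^Tx}d\nu(\theta)\Big|\,dx
\]
for every signed measure $\nu$ that has all exponential moments and is non-negative off $\{\theta_1,\dots,\theta_k\}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth even probability density with compact support in $U_0$. By Jensen's inequality, $\widehat\chi(\theta)=\int e^{\theta^Tx}\chi(x)dx\ge1$. Choose a polynomial $p_1$ with the same value and gradient as $w/\widehat\chi$ at each $\theta_j$. For a large integer $N$,
\[
|w/\widehat\chi-p_1|\le p_2:=N(1+|\theta|^2)^N\prod_j|\theta-\theta_j|^2 .
\]
Both sides vanish at the $\theta_j$, and $\nu\ge0$ elsewhere. Hence
\[
\Big|\int w\,d\nu\Big|\le\Big|\int p_1\widehat\chi\,d\nu\Big|+\int p_2\widehat\chi\,d\nu .
\]
Finally, $p_i(\theta)\widehat\chi(\theta)=\int e^{\theta^Tx}\{p_i(-\partial)\chi\}(x)\,dx$, and $p_i(-\partial)\chi$ is bounded and supported in $U_0$. Fubini's theorem completes the proof.
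\end{proof}

\emph{Condition (K).} Let $f$ and $f_0$ have mixing laws $\Gamma$ and $\Gamma_0$. Put
\[
g=\frac f\phi=\int e^{\theta^Tx-|\theta|^2/2}d\Gamma(\theta),\qquad g_0=\frac{f_0}\phi,\qquad a=a(x)=\int_{U_x}|g-g_0| .
\]
Write $\lesssim$ for an inequality up to a factor $Ce^{C|x|}$, with $C$ independent of $\Gamma$ and $x$. On $U_x$, the functions $g_0$, $1/g_0$ and each derivative of $g_0$ are $\lesssim1$ in absolute value.

One of the sets $\{|g-g_0|\le1\}$ and $\{|g-g_0|>1\}$ carries at least half of the integral $a$. So (\ref{E:min}) and H\"older's inequality give
\begin{equation}\label{E:a}
\min(a^2,a^{1+\beta})\lesssim\int_{U_x}(g^b-g_0^b)^2 .
\end{equation}
Lemma \ref{L:lap}, with $w=\theta^\alpha$ and $d\nu=e^{\theta^Tx-|\theta|^2/2}d(\Gamma-\Gamma_0)$, gives
\begin{equation}\label{E:jet}
|\partial^\alpha(g-g_0)(x)|\le C_1a,\qquad|\alpha|\le d .
\end{equation}
We claim that
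\begin{equation}\label{E:local}
|\partial^\alpha(g^\beta-g_0^\beta)(x)|^2\lesssim\min(a^2,a^{1+\beta}),\qquad|\alpha|\le d .
\end{equation}
By the chain rule, $\partial^\alpha g^\beta$ is a fixed linear combination of products $g^\beta\prod_i(\partial^{\alpha_i}g/g)$ with $\sum|\alpha_i|=|\alpha|$.

Suppose first that $a\le\min\{1,g_0(x)/(2C_1)\}$. Then $g(x)\ge g_0(x)/2$. Regard the products as functions of $g(x)$ and its derivatives. The mean value theorem and (\ref{E:jet}) give $|\partial^\alpha(g^\beta-g_0^\beta)(x)|\lesssim a$, which is (\ref{E:local}).

In the remaining case $1\lesssim a$. Each ratio $\partial^{\alpha_i}g/g$ is a moment of the probability measure proportional to $e^{\theta^Tx-|\theta|^2/2}d\Gamma$. Apply Lyapunov's inequality with exponent $s=|\alpha|/\beta$, and then the bound $|\theta|^s\le C\int_{U_0}e^{\theta^Ty}dy$. This gives
\[
|\partial^\alpha g^\beta(x)|\le C\Big(\int|\theta|^se^{\theta^Tx-|\theta|^2/2}d\Gamma\Big)^\beta\le C\Big(\int_{U_x}g\Big)^\beta\lesssim(1+a)^\beta .
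\]
The same bound holds for $g_0$. Since $1\lesssim a$ and $2\beta\le1+\beta$, we have $(1+a)^{2\beta}\lesssim\min(a^2,a^{1+\beta})$. This proves (\ref{E:local}).

Let $\K$ be the weighted Sobolev space of continuous functions with norm
\[
\|s\|_\K^2=\sum_{|\alpha|\le d}\int|\partial^\alpha(s/\phi^\beta)|^2\,\phi^{1+\beta}e^{-C_2|x|}dx .
\]
We have $\phi(x)\lesssim\phi(y)\lesssim\phi(x)$ for $y\in U_x$. If $C_2$ is large, then (\ref{E:a}), (\ref{E:local}) and Fubini's theorem give $\|\psi_f\|_\K^2\le C\int(f^b-f_0^b)^2\le CD(f)$. This is (K2) with $r_f=0$. The Sobolev embedding on $U_x$ gives $|s(x)|^2\lesssim\phi(x)^{\beta-1}\|s\|_\K^2$, and (K1) follows. Finally $P_0F^2\le C\int\phi^\beta e^{C|x|}dx<\infty$.

\emph{Property (T1).} For $h$ of the form (\ref{E:cone}) and large $n$, put
\[
f_n=\sum_j\Big(\pi_j+\frac{a_j}{\sqrt n}\Big)\phi_{\theta_j+t_j/(\pi_j\sqrt n)}+\sum_i\frac{c_i}{\sqrt n}\phi_{\tau_i}.
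\]
Then $h_n(f_n)\to h$ pointwise and $|h_n(f_n)|\le Ce^{C|x|}$, so the convergence holds in $\cH$. If $q=\infty$, the function $f_n$ may have mass less than one. We then add the missing mass as a multiple $f_n'$ of a normal density, with variance so large that $f_n+f_n'\in\M_\infty$ and $n\int(f_n')^{1+\beta}\to0$. The limit is unchanged, because $0\le(f_n+f_n')^b-f_n^b\le(f_n')^b$. The set of $h$ whose distance from $h_n(\M_q)$ tends to zero is closed, so (T1) holds on all of $\cC_q$.

\emph{Property (T2).} We split the mixing law near and away from the true locations, as do Gassiat and van Handel (2014), and we pass to subsequences freely. Let $f_n$ have mixing law $\Gamma_n$, with $nD(f_n)$ bounded and $h_n(f_n)\to h$ pointwise. Then $\sqrt n(f_n/f_0-1)\to h$, and $h\in\cH$ by Fatou's lemma.

Put $\nu_n=\sqrt n(\Gamma_n-\Gamma_0)$. By (\ref{E:a}), $a(0)=O(n^{-1/2})$. Lemma \ref{L:lap}, applied to $we^{|\theta|^2/2}$ and $e^{-|\theta|^2/2}d\nu_n$, shows that $\int w\,d\nu_n$ is bounded for each compactly supported $w\in C^2$. Since $\nu_n$ has total mass zero, the same is true if $w$ is constant outside a compact set. First take such a $w$ equal to $|\theta-\theta_j|^2$ near each $\theta_j$ and positive elsewhere. Then take smooth cut-offs of $1$ and of $\theta-\theta_j$. For fixed small disjoint balls $V_j$ about the $\theta_j$, we obtain
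\begin{equation}\label{E:mom}
\begin{gathered}
\sqrt n\int\min\{1,\min_j|\theta-\theta_j|^2\}\,d\Gamma_n=O(1),\\
\nu_n(V_j)=O(1),\qquad\int_{V_j}(\theta-\theta_j)\,d\nu_n=O(1).
\end{gathered}
\end{equation}
For large integers $N$, let $p_{n,N}=f_0^{-1}\int_{|\theta|\le N}\phi_\theta\,d\nu_n$. Taylor's formula on each $V_j$ and (\ref{E:mom}) give
\begin{equation}\label{E:trunc}
\begin{gathered}
|p_{n,N}(x)|+|\nabla p_{n,N}(x)|\le C_Ne^{C_N|x|},\\
0\le\sqrt n(f_n/f_0-1)-p_{n,N}\le C\sup_{|\theta|>N}\phi_\theta/f_0 .
\end{gathered}
\end{equation}

Suppose that $q=\infty$. Approximating $\Gamma_n$ on $\{|\theta|\le N\}$ by finitely supported measures shows that $p_{n,N}\in\cC_\infty$. By (\ref{E:trunc}), the Arzel\`a--Ascoli theorem and a diagonal argument, $p_{n,N}\to p_N$ pointwise and in $\cH$ for every $N$. So $p_N\in\cC_\infty$. The functions $p_N$ increase with $N$, and by (\ref{E:trunc}) their pointwise limit is $h$. Since $h\in\cH$, dominated convergence gives $h\in\cC_\infty$.

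Suppose that $q<\infty$. We may assume that each atom of $\Gamma_n$ converges or tends to infinity. An atom $\tau_n$ that tends to infinity has weight $o(n^{-1/2})$. Otherwise, along a subsequence, $\sqrt n(f_n-f_0)\ge f_0p_{n,N}+c\phi_{\tau_n}\ge c'>0$ on $U_{\tau_n}$. Then (\ref{E:min}) and $\beta<1$ give the contradiction
\[
nD(f_n)\ge c\min\Big\{\inf_{U_{\tau_n}}f_0^{\beta-1},\,n^{(1-\beta)/2}\Big\}\to\infty .
\]
By (\ref{E:mom}), an atom with a finite limit $\tau_i\notin\{\theta_j\}$ contributes a term $c_i\phi_{\tau_i}$, $c_i\ge0$, to $f_0h$.

Let $q_j\ge1$ atoms tend to $\theta_j$. By (\ref{E:mom}), their total weight, their mean and their covariance matrix are within $O(n^{-1/2})$ of $\pi_j$, $\theta_j$ and $0$. The covariance matrix has rank at most $q_j-1$. Expanding about the mean, we see that these atoms, together with the term $-\sqrt n\pi_j\phi_{\theta_j}$, contribute
\[
a_j\phi_{\theta_j}+t_j^T\nabla_\theta\phi_{\theta_j}+\sum_{l=1}^{q_j-1}v_{jl}^T(\nabla_\theta^2\phi_{\theta_j})v_{jl}
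\]
for some vectors $v_{jl}$. No mass escapes at order $n^{-1/2}$, so $\sum a_j+\sum c_i=0$. After division by $f_0$, each term $v^T(\nabla_\theta^2\phi_{\theta_j})v$ is the limit in $\cH$, as $\delta\to0$, of
\[
2\delta^{-2}\big(\phi_{\theta_j+\delta v}-\phi_{\theta_j}-\delta v^T\nabla_\theta\phi_{\theta_j}\big).
\]
This expression has mass zero and uses one additional atom. In all, at most $q-k$ additional atoms are used, so $h\in\cC_q$. \qed

\subsection*{A.5. Proof of Theorem \ref{T:iff}}

Theorems \ref{T:disc} and \ref{T:null} show that (ii) implies (i). For the converse, let $\X=\{1,2,\dots\}$ and $\F_0=\{f_0\}$, and write $1_x$ for the indicator of $x$.

\emph{Suppose that $\sum f_0^\beta=\infty$.} Let $\mathcal E$ be the space of finitely supported $h$ with $P_0h=0$. For $h\in\mathcal E$ and large $n$, $f_{n,h}=f_0(1+h/\sqrt n)$ is a mass function. Jointly for finitely many $h$,
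\[
L_n(f_{n,h})\dto L(h)=\tfrac12\|h\|_\beta^2-\mathbb G(f_0^\beta h),
\]
where $\mathbb G$ is the $P_0$-Brownian bridge.

Let $\mathcal E_m$ be the subspace of $\mathcal E$ supported on $\{3,\dots,m\}$. Since $\mathrm{Var}\,\mathbb G(f_0^\beta h)\le\|h\|_\beta^2$, the variable $-2\min_{\mathcal E_m}L$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$. The constraint $P_0h=0$ removes one dimension, so the weights add up to at least $\sum_{x=3}^mf_0(x)^\beta\{1-f_0(x)\}-1$. This tends to infinity with $m$. By Chebyshev's inequality, $\min_{\mathcal E_m}L\to-\infty$ in probability.

Adding to $h\in\mathcal E_m$ a fixed $h_0\in\mathcal E$ supported on $\{1,2\}$ adds $L(h_0)$ to $L(h)$. By separability of $\mathcal E_m$, there is therefore for each $j$ a finite set $E_j\subset\{h\in\mathcal E:h(1)=j\}$ with $P(\min_{E_j}L<-1)>1-1/j$. Put $\mathcal G_j=\{f_{n_j,h}:h\in E_j\}$, choosing $n_1<n_2<\cdots$ so large that:
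\begin{itemize}
\item $\mathcal G_j$ consists of mass functions, and $j/\sqrt{n_j}$ decreases to zero;
\item $P(\min_{\mathcal G_j}L_{n_j}<-1)>1-1/j$;
\item $|L_{n_i}(f)|\le1/2$ for all $i<j$, all $f\in\mathcal G_j$ and all samples.
\end{itemize}
The last requirement can be met because $D(f_{n,h})$ and $\sup|\psi_{f_{n,h}}|$ tend to zero.

Let $\F=\{f_0\}\cup\bigcup_j\mathcal G_j$. Take $n=n_j$ with $j$ large. With probability greater than $1-1/j$ we have $L_n(\widehat f)<-1/2$, and hence $\widehat f\in\bigcup_{i\le j}\mathcal G_i$. Then $\widehat f(1)/f_0(1)\ge1+j/\sqrt n$, and
\[
T_n\ge2nf_0(1)^{1+\gamma}\varphi(1+j/\sqrt n)\ge cj^2 .
\]
So (i) fails for every $(\gamma,\lambda)$.

\emph{Suppose that $\sum f_0^\beta<\infty$ but (\ref{E:range}) fails.} Let $\F$ consist of $f_0$ and
\begin{equation}\label{E:curve}
f_t=f_0+t(1_1-1_2)+a_t(1_{y_t}-1_2),\qquad0<|t|\le t_0 .
\end{equation}
Here $t_0$ is small, $y_t\ge3$, and both $|a_t|$ and $f_0(y_t)$ are at most $|t|^\kappa$ for some $\kappa>2/(1+\beta)$. Then $D(f_t)\asymp t^2$. If $\sqrt nt_n\to t$, then $h_n(f_{t_n})\to t(1_1-1_2)/f_0$ in $\cH$. So the tangent cone is a line, and by Theorem \ref{T:est} the fitted value $\widehat t$ is such that $\sqrt n\,\widehat t$ has a non-degenerate normal limit.

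It follows that $T_n\to\infty$ in probability if $S_{(\gamma,\lambda)}(f_t,f_0)/t^2\to\infty$ as $t\to0$. We arrange this through the contribution of the point $y_t$.
\begin{itemize}
\item If $A\le0$, then $\varphi(0)=\infty$ by (\ref{E:phi}). Take $\kappa=2$ and $a_t=-f_0(y_t)$.
\item If $B\le0$, then $\varphi(s)/s^{1+\gamma}\to\infty$ as $s\to\infty$. Take $\kappa=2$, $a_t=t^2$, and $f_0(y_t)$ so small that the contribution is at least one.
\item If $A,B>0$ and $\gamma<\beta$, take $a_t=|t|^\kappa$ with $2/(1+\beta)<\kappa<2/(1+\gamma)$. By (\ref{E:equiv}), the contribution is at least $c|t|^{\kappa(1+\gamma)}$.
\end{itemize}
In each case (i) fails. \qed

\subsection*{A.6. Proof of Corollary \ref{C:gof}}

The map $h\mapsto f_0^\beta h$ is an isometry from $\cH$ onto the space $\K$ of Section A.3. So $W(h)=\langle\xi,h\rangle_\beta$ with $\xi=f_0^{-\beta}Z\in\cH$, and $\Pi_\cC W$ is the point of $\cC$ nearest to $\xi$.

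Every finitely supported $h$ with $P_0h\le0$ satisfies (T1): take $f_0(1+h/\sqrt n)$ and spread the missing mass over sufficiently many points. If $f_0^{-\beta}\notin\cH$, then $P_0$ is an unbounded functional on the finitely supported functions. Its kernel is then dense, and the tangent cone is $\cH$. If $f_0^{-\beta}\in\cH$, these $h$ are dense in the half-space $\{P_0h\le0\}$. A bounded sequence in $\cH$ that converges pointwise converges weakly, so (\ref{E:mass}) gives (T2) for this half-space. Moreover $P_0\xi=\langle Z,1\rangle_\K=0$ almost surely.

In both cases $\Pi_\cC W=\xi$. The limit is therefore $(1+\gamma)\|(I-\Pi_0)\xi\|_\gamma^2$. Since $\|\cdot\|_\gamma\le\|\cdot\|_\beta$, this is the squared norm of a centered Gaussian element of a Hilbert space, and its spectral expansion gives the result. \qed

\subsection*{A.7. Proof of Theorem \ref{T:adv}}

Let $L_n$ and $Z_n$ refer to the original sample, and let $L_n'$ be the criterion after the replacement. At every point, $|f^\beta-f_0^\beta|\le|f^b-f_0^b|^{\beta/b}\le CD(f)^{\beta/(1+\beta)}$. Hence
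\begin{equation}\label{E:pert}
|L_n'(f)-L_n(f)|\le2m_n\sup|\psi_f|\le C\rho_n^{1/(1+\beta)}\{nD(f)\}^{\beta/(1+\beta)} .
\end{equation}
Here $e_n=0$. By Young's inequality, (\ref{E:rate}) holds with $\eta_n+\rho_n$ in place of $\eta_n$. Since $E\|Z_n\|_\K^2\le\sum f_0^\beta$ under $f_0$, (\ref{E:dom}) gives (i). If $\rho_n\to0$, the bound (\ref{E:pert}) tends to zero uniformly on sets where $nD(f)$ is bounded. Steps 3--5 of Section A.2 are then unaffected, which gives (ii).

For (iii), let $\F_0=\{f_0\}$. Let $\F$ consist of $f_0$ and the curve (\ref{E:curve}) with $t>0$, $a_t=t^{2/(1+\beta)}$ and $f_0(y_t)\le a_t$. Then
\[
D(f_t)\le C_3t^2,\qquad\psi_{f_t}(2)\le0,\qquad\psi_{f_t}(y_t)\ge c_1a_t^\beta,
\]
where $c_1=(2^\beta-1)/\beta$. Define $t_n$ by $a_{t_n}=\delta m_n/n$, with $\delta=c_1/(2C_3)$. Move $m_n$ observations from the point $2$ to $y_{t_n}$; this is possible with probability tending to one. Then
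\[
L_n'(f_{t_n})\le C_3\delta^{1+\beta}\rho_n+O_P(\sqrt{\rho_n})-c_1\delta^\beta\rho_n=-\tfrac12c_1\delta^\beta\rho_n+O_P(\sqrt{\rho_n}).
\]
On the other hand, $\inf L_n\ge-C\|Z_n\|_\K^2$. So (\ref{E:pert}) forces $nD(\widehat f)\ge c\rho_n$, and hence $n\widehat t^{\,2}\ge c\rho_n$, with probability tending to one. The point $1$ alone contributes at least $cn\widehat t^{\,2}$ to $T_n$. \qed

\subsection*{A.8. Proof of Corollary \ref{C:mix}}

Part (i) follows from Theorems \ref{T:mix} and \ref{T:cont}.

For (ii), let $g_n\in\M_k$ with $nD(g_n)$ bounded. By (\ref{E:mom}), its weights and locations are within $O(n^{-1/2})$ of those of $f_0$. So every subsequence has a further subsequence along which Theorem \ref{T:cont} applies with $\epsilon=0$ and some $\Delta\in\cC_k$. The limiting criterion is $\frac12\|h-\Delta\|_\beta^2-W(h-\Delta)$, up to a term free of $h$. By (\ref{E:cone}), $\cC_k+\Delta=\cC_k$ and $\cC_q+\Delta=\cC_q$. Both minimizers therefore move by $\Delta$, and the limit law is the null one. Thus the law of $T_n$ converges to the null limit uniformly over $\{g\in\M_k:nD(g)\le M\}$, for each $M$. Since $nD(\widetilde f)=O_P(1)$, (ii) follows.

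For (iii), write $W^*=W_0+t\langle\Delta,\cdot\rangle_\beta$, where $W_0$ does not depend on $t$. By Lemma \ref{L:loc}(ii), $|W_0(h)|\le N\|h\|_\beta$ on $\cC_q$ for a finite random variable $N$. Comparing $\widehat h=\Pi_{\cC_q}W^*$ with $t\Delta\in\cC_q$ gives
\[
\tfrac12\|\widehat h-t\Delta\|_\beta^2\le N\big(\|\widehat h-t\Delta\|_\beta+2t\|\Delta\|_\beta\big).
\]
So $\|\widehat h-t\Delta\|_\gamma\le\|\widehat h-t\Delta\|_\beta=O(\sqrt t)$. The restricted minimizer lies in the finite-dimensional space $\cC_k$, whose distance from $t\Delta$ in $\|\cdot\|_\gamma$ is a positive multiple of $t$. This proves (iii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aza\"is, J.-M., Gassiat, E. and Mercadier, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. \emph{Bernoulli} 12, 775--799.

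Aza\"is, J.-M., Gassiat, E. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.} 13, 301--327.

Balabdaoui, F., Besdziek, H. and Wang, Y. (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

Basu, A., Mandal, A., Martin, N. and Pardo, L. (2018). Testing composite hypothesis based on the density power divergence. \emph{Sankhy\=a B} 80. arXiv:1403.0330.

Charnigo, R. and Sun, J. (2004). Testing homogeneity in a mixture distribution via the $L^2$ distance between competing models. \emph{J. Amer. Statist. Assoc.} 99, 488--498.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

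Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 897--906.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.} 366, 1047--1072.

Geyer, C. J. (1994). On the asymptotics of constrained $M$-estimation. \emph{Ann. Statist.} 22, 1993--2010.

Ghosh, A. and Basu, A. (2016). Testing composite null hypothesis based on $S$-divergences. \emph{Statist. Probab. Lett.} 114. arXiv:1504.04100 (theorem numbers refer to this version).

Ghosh, A. and Basu, A. (2018). Robust bounded influence tests for independent non-homogeneous observations. \emph{Statist. Sinica} 28. arXiv:1502.01106.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.\ 2, 807--810.

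Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.} 31, 807--832.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

\endgroup
\end{document}
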